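\documentclass[10pt]{article}
\usepackage{amsfonts,amsmath,amssymb}
\usepackage[english]{babel}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{remark}{Remark}[section]
\newcommand{\Fin}{\hfill\rule{0.5em}{0.5em}}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1:} }{\Fin\medskip}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\textbf{Global null controllability of the one-dimensional two-phase Stefan problem with a single control}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the one-dimensional two-phase Stefan problem with a single distributed control, which acts in the liquid phase. We prove that arbitrary $H_0^1$ initial temperatures can be driven exactly to zero in any time $T>0$, while the interface is brought to any prescribed position to the right of the control region. No sign constraint is imposed on the liquid temperature. The interface touches the end point on the solid side at exactly one instant, and such a contact is necessary unless the initial solid temperature vanishes. This answers a question of Ara\'ujo, Fern\'andez-Cara, L\'imaco and Souza, who obtained a local result with two controls. For a nonzero initial solid temperature and small $T$, the cost of the control lies between $\exp(c/T)$ and $\exp(C_\gamma/T^{\gamma})$, for every $\gamma>1$. The proof combines the flatness method with a Gevrey estimate for the heat equation on an interval that shrinks to a point. We also show that, if the initial and target solid temperatures are nonpositive and nonzero, one control suffices to reach, in large time and without contact, any uncontrolled trajectory whose interface stays away from the control region and the boundary.
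\end{abstract}

\tableofcontents

\section{Introduction}

The two-phase Stefan problem describes heat conduction in a material that is partly liquid and partly solid. The point that separates the phases is one of the unknowns, and its velocity is the jump of the heat flux. We ask whether such a system can be brought to rest by acting on only one of the phases.

Let us fix $0<\ell_l<\ell_r<L$, diffusion coefficients $d_l,d_r>0$ and non-empty open sets $\omega_l\subset\subset(0,\ell_l)$ and $\omega_r\subset\subset(\ell_r,L)$. We consider the system
\begin{equation}\label{stefan}
\left\{
\begin{array}{lll}
u_t-d_lu_{xx}=h_l1_{\omega_l} &\mbox{in}& Q_l,\\[2pt]
v_t-d_rv_{xx}=h_r1_{\omega_r} &\mbox{in}& Q_r,\\[2pt]
u(0,t)=u(\ell(t),t)=v(\ell(t),t)=v(L,t)=0 &\mbox{on}& (0,T),\\[2pt]
-\ell'(t)=d_lu_x(\ell(t),t)-d_rv_x(\ell(t),t) &\mbox{on}& (0,T),\\[2pt]
\ell(0)=\ell_0,\quad u(\cdot,0)=u_0,\quad v(\cdot,0)=v_0. &&
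\end{array}
\right.
\end{equation}
Here $u$ and $v$ are the temperatures of the liquid and the solid, $\ell$ is the interface, $h_l$ and $h_r$ are the controls, and
\[
Q:=(0,L)\times(0,T),\qquad Q_l:=\{(x,t)\in Q: x<\ell(t)\},\qquad Q_r:=\{(x,t)\in Q: x>\ell(t)\}.
\]
The initial temperatures always satisfy $u_0\in H_0^1(0,\ell_0)$ and $v_0\in H_0^1(\ell_0,L)$. A \emph{strong solution} is a triplet $(u,v,\ell)$ that satisfies \eqref{stefan}, with
\[
\ell\in H^1(0,T),\quad 0<\ell\le L,\qquad u,u_x,u_t,u_{xx}\in L^2(Q_l),\qquad v,v_x,v_t,v_{xx}\in L^2(Q_r).
\]
If $\ell(t)=L$, we call $t$ a \emph{contact time}. At such a time there is no solid, and the term $v_x(\ell(t),t)$ is taken to be zero. The goal is to obtain
\begin{equation}\label{target}
\ell(T)=\ell_T,\qquad u(\cdot,T)=0\ \mbox{ in }(0,\ell_T),\qquad v(\cdot,T)=0\ \mbox{ in }(\ell_T,L).
\end{equation}

Ara\'ujo, Fern\'andez-Cara, L\'imaco and Souza \cite[Theorem 1]{AFLS} achieved \eqref{target} with two controls and with $\ell(t)\in(\ell_l,\ell_r)$, assuming that $u_0\ge0$, $v_0\le0$ and that $u_0$, $v_0$ and $|\ell_0-\ell_T|$ are small. They also showed that one control is not enough if the interface stays inside $(0,L)$. They left open whether one control suffices when a phase is allowed to collapse to the boundary \cite[Remark 1.1]{AFLS}.

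Our main result shows that it does, for data of any size and in any time.

\begin{thm}\label{main}
Let $T>0$, $\ell_0\in(\ell_l,L)$, $\ell_T\in(\ell_l,L]$, $u_0\in H_0^1(0,\ell_0)$ and $v_0\in H_0^1(\ell_0,L)$. Put $t_*:=T$ if $\ell_T=L$, and $t_*:=T/2$ otherwise. There exists $h_l\in C^\infty(\overline Q)$, supported in $\omega_l\times(0,T]$, such that \eqref{stefan} with $h_r\equiv0$ has a unique strong solution, and this solution satisfies \eqref{target} and
\[
\left\{
\begin{array}{l}
\ell\in C^\infty((0,T]),\qquad \ell(t_*)=L,\qquad \ell_l<\ell(t)<L\ \mbox{ for }t\ne t_*,\\[3pt]
\|v(\cdot,t)\|_{H^2(\ell(t),L)}\to0\ \mbox{ as }t\uparrow t_*.
\end{array}
\right.
\]
Moreover, let $\gamma>1$ and $N,T_0>0$. If $T\le T_0$ and $\|u_0\|_{H_0^1}+\|v_0\|_{H_0^1}\le N$, the control can be chosen such that
\begin{equation}\label{cost}
\|h_l\|_{L^\infty(Q)}\le\exp(CT^{-\gamma}),
\end{equation}
where $C$ depends only on $\gamma,N,T_0,\ell_0,\ell_T,\ell_l,L,\omega_l,d_l$ and $d_r$.
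\end{thm}

\begin{remark}{\rm
The case $\ell_T=L$ answers the question in \cite{AFLS}. If $\ell_T<L$, the solid disappears at time $t_*$ and then grows again at zero temperature. The Stefan condition is in force during the whole process. For $v_0\not\equiv0$, we prove in Theorem~\ref{sharp} that a contact cannot be avoided and that \eqref{cost} fails for every $\gamma<1$.\Fin}
\end{remark}

\begin{remark}{\rm
Theorem~\ref{traj} treats the case where the interface must remain in $(\ell_l,\ell_r)$. With two controls, it shows in particular that \cite[Theorem 1]{AFLS} holds without smallness or sign assumptions. With one control, it gives global exact controllability in large time to uncontrolled trajectories whose interface stays in a compact subset of $(\ell_l,\ell_r)$, provided both solid temperatures are nonpositive and nonzero. As in \cite{AFLS}, a controlled temperature is allowed to change sign.\Fin}
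\end{remark}

Let us recall some related works. Local exact controllability to trajectories of the one-phase problem was proved in \cite{BFS} with Carleman estimates, and a local hierarchical control result for that problem appears in \cite{CSSV}. For two phases, Koga and Krstic \cite{KK} obtained asymptotic stabilization with one boundary input, and Barbu \cite{Barbu} studied the control of the phase-transition region. We know of no earlier result on exact null controllability of \eqref{stefan} with one control.

Our method belongs to the flatness approach. Power series built from a prescribed Gevrey interface were used for motion planning by Dunbar, Petit, Rouchon and Martin \cite{DPRM} in the one-phase case. The two-phase case, with one input in each phase, is treated in \cite{RWW,EWWFD}. The closed form of the series that we use goes back to Hill \cite{Hill}. The idea of letting the system first regularize by itself and then applying a Gevrey cut-off to a boundary trace is taken from the work of Martin, Rosier and Rouchon \cite{MRR} on the heat equation.

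Two difficulties are specific to the present problem:
\begin{itemize}
\item The flux on the solid side cannot be chosen. It is determined by $v_0$ and by the past of the interface. The series converges if this flux is Gevrey of order less than $2$, and this has to be proved.
\item The solid has to disappear. On a fixed interval, the coefficients of its equation blow up at time $t_*$. We use a Gevrey energy whose radius shrinks to zero at $t_*$, and show that the dissipation in the thin solid layer compensates for this at the price of an arbitrarily small loss in the Gevrey order.
\end{itemize}

The plan is the following. Section~\ref{sec:prelim} contains a change of variables and the local theory. Section~\ref{sec:linear} studies each phase when the interface is prescribed. Theorem~\ref{main} is proved in Section~\ref{sec:main}. Section~\ref{sec:comments} deals with optimality, controllability to trajectories and some open questions.

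\section{Preliminaries}\label{sec:prelim}

\subsection{Reformulation on a fixed interval}

We write $H:=L^2(0,1)$, with norm $\|\cdot\|$, $V:=H_0^1(0,1)$, with norm $\|f\|_V:=\|f_y\|$, and $D:=H^2(0,1)\cap V$. We also set
\[
X_\tau:=H^1(0,\tau;H)\cap L^2(0,\tau;D),\qquad
\|f\|_{X_\tau}:=\|f_t\|_{L^2(H)}+\|f_{yy}\|_{L^2(H)}+\|f\|_{C^0([0,\tau];V)}.
\]
Let $g:=L-\ell$ be the width of the solid. As long as $g>0$, the functions
\[
p(y,t):=u(y\ell(t),t),\qquad q(y,t):=v(L-yg(t),t),\qquad y\in[0,1],
\]
vanish at $y=0,1$ and satisfy
\begin{equation}\label{fixed}
\left\{
\begin{array}{l}
p_t=d_l\ell^{-2}p_{yy}+\ell'\ell^{-1}yp_y+(h_l1_{\omega_l})(y\ell,t),\\[2pt]
q_t=d_rg^{-2}q_{yy}+g'g^{-1}yq_y+(h_r1_{\omega_r})(L-yg,t),\\[2pt]
-\ell'=d_l\ell^{-1}p_y(1,t)+d_rg^{-1}q_y(1,t).
\end{array}
\right.
\end{equation}
Their initial values are denoted by $p_0$ and $q_0$. If $h_r\equiv0$, the second equation reads
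\begin{equation}\label{solid}
q_t=aq_{yy}+byq_y,\quad q(0,t)=q(1,t)=0,\qquad\mbox{where}\quad a:=\frac{d_r}{g^2},\quad b:=\frac{g'}{g}.
\end{equation}

For a given positive $g\in H^1(0,\tau)$ and $q_0\in V$, the Galerkin method provides a solution $q\in X_\tau$ to \eqref{solid}. It is nonpositive if $q_0$ is, and it is smooth for $t>0$ if $g$ is. Furthermore,
\begin{equation}\label{energy}
(g\|q\|^2)'=-2ag\|q_y\|^2.
\end{equation}
This identity, and hence uniqueness, also holds in the larger class $W^{1,1}(0,\tau;H)\cap L^2(0,\tau;D)$. The same applies to the equations with a source in $L^2$. Therefore, for any strong solution, $p\in X_T$, and $q\in X_\tau$ for $\tau$ smaller than the first contact time. Conversely, solutions to \eqref{fixed} in $X_\tau\times X_\tau\times H^1(0,\tau)$ with $0<\ell<L$ give strong solutions to \eqref{stefan}.

The flux of an uncontrolled solid can be computed from a moment of $q$. Multiplying \eqref{solid} by $y$ and integrating, we find $m'=aq_y(1,\cdot)-2bm$, where $m(t):=\int_0^1yq(y,t)\,dy$. Thus
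\begin{equation}\label{flux}
d_rv_x(\ell(t),t)=-gm'-2g'm.
\end{equation}

\subsection{Well-posedness and analyticity in time}

Local well-posedness is proved in \cite{AFLS}, and analyticity results for Stefan problems are well known; see for instance \cite{PSS}. We need a quantitative version for $H_0^1$ data of arbitrary sign. We obtain it with Angenent's parameter trick \cite{Angenent}. Function spaces are complexified when necessary.

\begin{prop}\label{local}
Let $N>0$ and let $\mathcal K\subset(0,L)$ be compact. There exist $\tau_0,\eps_0\in(0,1/2)$ and $C>0$ with the following property. If $\ell_0\in\mathcal K$ and $n:=\|p_0\|_V+\|q_0\|_V\le N$, then \eqref{fixed} with $h_l=h_r=0$ has a solution on $[0,2\tau_0]$ with $0<\ell<L$. For each $t\in(0,\tau_0]$, this solution extends holomorphically to the disc $|z-t|<\eps_0t$, with values in $D\times D\times\mathbb C$, and there
\begin{gather*}
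|\ell(z)-\ell_0|\le\min\{Cnt^{1/2},\ \ell_0/2,\ (L-\ell_0)/2\},\\
\|p(z)\|_V+t\|p(z)\|_{H^2}\le C\|p_0\|_V,\qquad \|q(z)\|_V+t\|q(z)\|_{H^2}\le C\|q_0\|_V.
\end{gather*}
\end{prop}

\begin{proof}
For $\tau<1$, we equip $X_\tau\times X_\tau\times L^2(0,\tau)$ with the norm $\|p\|_{X_\tau}+\|q\|_{X_\tau}+\tau^{-1/8}\|\nu\|_{L^2}$. Given $(p,q,\nu)$, put $\ell(t):=\ell_0+\int_0^t\nu$, $g:=L-\ell$ and $g_0:=L-\ell_0$. For $\lambda\in\mathbb C$ with $|\lambda-1|<1$, define $\Psi_\lambda(p,q,\nu):=(\tilde p,\tilde q,\tilde\nu)$ by
\begin{align*}
\tilde p_t-d_l\ell_0^{-2}\tilde p_{yy}&=d_l(\lambda\ell^{-2}-\ell_0^{-2})p_{yy}+\nu\ell^{-1}yp_y, &\tilde p(0)&=p_0,\\
\tilde q_t-d_rg_0^{-2}\tilde q_{yy}&=d_r(\lambda g^{-2}-g_0^{-2})q_{yy}-\nu g^{-1}yq_y, &\tilde q(0)&=q_0,\\
\tilde\nu&=-\lambda\left(d_l\ell^{-1}p_y(1,\cdot)+d_rg^{-1}q_y(1,\cdot)\right),&&
\end{align*}
with $\tilde p,\tilde q\in X_\tau$. For these constant coefficient equations, the $X_\tau$ norm of the solution is at most $C_0$ times the sum of the $V$ norm of the initial value and the $L^2(H)$ norm of the source. The constant $C_0$ is independent of $\tau$ and of $\ell_0\in\mathcal K$.

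On the ball of radius $R$ we have $|\ell-\ell_0|\le R\tau^{5/8}$, and we require this to be at most $\frac12\min\{\ell_0,g_0\}$. Since $|f_y(1)|^2\le3\|f_y\|\|f_{yy}\|$ for $f\in D$, we have
\begin{equation}\label{trace}
\|p_y(1,\cdot)\|_{L^2(0,\tau)}\le C\tau^{1/4}\|p\|_{X_\tau}.
\end{equation}
Also, $\|\nu yp_y\|_{L^2(H)}\le\|\nu\|_{L^2}\|p\|_{X_\tau}$. It follows that $\Psi_\lambda$ is Lipschitz on this ball, with constant at most $C_R(|\lambda-1|+\tau^{1/8})$. Moreover, $\|\Psi_\lambda(0)\|\le C_0n$.

Take $R=2C_0N$, $\tau=2\tau_0$ and $|\lambda-1|<2\eps_0$, with $\tau_0$ and $\eps_0$ so small that the Lipschitz constant is at most $1/2$. Then $\Psi_\lambda$ has a fixed point $(p_\lambda,q_\lambda,\ell_\lambda')$ of norm at most $2C_0n$. It is holomorphic in $\lambda$, being the uniform limit of the iterates $\Psi_\lambda^k(0)$. The source in the first equation is linear in $p$, so that $\|p_\lambda\|_{X_\tau}\le C_0\|p_0\|_V+\frac12\|p_\lambda\|_{X_\tau}$. The same holds for $q_\lambda$.

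For real $\lambda$, the fixed point is real, and $t\mapsto(p_\lambda,q_\lambda,\ell_\lambda)(t/\lambda)$ solves \eqref{fixed}. Solutions without contact are unique. Indeed, by \eqref{trace}, two solutions with the same data lie in a ball whose radius is independent of $\tau$ for small $\tau$. They are fixed points of $\Psi_1$, so they agree for a short time, and one concludes by continuation. Hence, for $t\le\tau_0$, the map
\[
z\longmapsto(p_{z/t},q_{z/t},\ell_{z/t})(t),\qquad |z-t|<2\eps_0t,
\]
is a holomorphic extension of the solution with values in $V\times V\times\mathbb C$. It satisfies the stated bounds in these spaces.

On the disc of radius $\eps_0t$, Cauchy's inequality gives $\|p_t\|_V\le C\|p_0\|_V/t$ and $|\ell'|\le C/t$. The identity $d_lp_{yy}=\ell^2p_t-\ell\ell'yp_y$ holds there in $H^{-1}(0,1)$, by analytic continuation. This gives holomorphy and the bound in $H^2$. The argument for $q$ is the same.
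\end{proof}

We denote this uncontrolled solution by $(\widehat u,\widehat v,\widehat\ell)$. Uniqueness persists after a contact:

\begin{prop}\label{unique}
Assume that $h_l1_{\omega_l}$ and $h_r1_{\omega_r}$ are Lipschitz in $\overline Q$. Two strong solutions with the same data coincide up to the first contact time, and on $[0,T]$ if there is none. If $h_r\equiv0$, they always coincide on $[0,T]$.
\end{prop}

\begin{proof}
The control terms in \eqref{fixed} are Lipschitz functions of $\ell$. They add $O(\tau^{9/8})$ to the Lipschitz constant of $\Psi_1$ on real functions, so the first assertion follows as above.

Let $h_r\equiv0$ and let $t_c$ be the first contact time. Consider either solution and a component $(t_1,t_2)$ of $\{t\in(t_c,T):\ell(t)<L\}$. Since $g(t_1)=0$, we have $g(t)^2\le C(t-t_1)$, and Poincar\'e's inequality gives
\[
\int_{t_1}^{t_2}\frac{\|v(\cdot,t)\|^2_{L^2(\ell(t),L)}}{t-t_1}\,dt\le C\|v_x\|^2_{L^2(Q_r)}<\infty.
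\]
The numerator is nonincreasing by \eqref{energy}, so it vanishes. Thus $v=0$ after $t_c$. Consequently, $(u,0,\ell)$ is a strong solution on $[t_c,T]$ of the problem in which $L$ is replaced by $2L$, and it has no contact. Its state at time $t_c$ is determined, because $p\in C^0([0,T];V)$. The first assertion now applies.
\end{proof}

\subsection{Gevrey functions}

For $s\ge1$, $\rho>0$ and a smooth function $f$, we introduce the pointwise quantities
\[
[f]_{s,\rho}(t):=\sum_{k\ge1}\frac{\rho^k|f^{(k)}(t)|}{k!^s},\qquad |f|_{s,\rho}(t):=|f(t)|+[f]_{s,\rho}(t).
\]
For a compact interval $I$, the Gevrey class $G^s(I)$ consists of those $f$ for which $|f|_{s,\rho}$ is bounded on $I$ for some $\rho$. We have
\begin{equation}\label{algebra}
\begin{array}{ll}
|f_1f_2|_{s,\rho}\le|f_1|_{s,\rho}|f_2|_{s,\rho},\qquad & |1/f|_{s,\rho}\le(|f|-[f]_{s,\rho})^{-1}\ \mbox{ if }[f]_{s,\rho}<|f|,\\[4pt]
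|f'|_{s,\rho/2}\le C_s\rho^{-1}|f|_{s,\rho}, & [f]_{s,c\rho}\le c\,[f]_{s,\rho}\ \mbox{ for }0<c\le1.
\end{array}
\end{equation}
The first inequality follows from Leibniz's rule, the second from the first and a Neumann series, and the other two from the definition.

We also use some classical facts \cite{Rodino}. The class $G^s$ contains the analytic functions and is stable under composition. For $s>1$, it contains cut-off functions and the function $\exp(-|t|^{-1/(s-1)})$. We call a function \emph{flat} at a point if it vanishes there together with all its derivatives.

\section{The linear problems associated with a prescribed interface}\label{sec:linear}

Once $\ell$ is given, the two phases are governed by independent linear equations. We first estimate the solid temperature. Then we construct a control that produces a given flux on the liquid side.

\subsection{A Gevrey estimate for the uncontrolled phase}

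Gevrey energies with a time-dependent radius are a familiar tool; see \cite{FT}. The useful feature of the next estimate is that it keeps half of the dissipation and requires no upper bound on $a$.

\begin{lem}\label{gevrey}
Let $q\in C^\infty([t_0,t_1);D)$ solve \eqref{solid}, with $a>0$ and $b$ smooth. Let $s\ge1$ and let $\rho\in C^1([t_0,t_1))$ be positive and nonincreasing. Assume that $[a]_{s,\rho(t)}(t)\le a(t)/4$ and that $B(t):=|b|_{s,\rho(t)}(t)$ is locally bounded. Put
\[
E(t):=\sum_{k\ge0}\frac{\rho(t)^{2k}}{k!^{2s}}\|\partial_t^kq(t)\|^2.
\]
Then
\[
E(t)\le E(t_0)\exp\int_{t_0}^t\Big(\frac{2B^2}{a}-\pi^2a\Big)\qquad\forall t\in[t_0,t_1).
\]
\end{lem}

\begin{proof}
Set $w_k:=\rho^kk!^{-s}\partial_t^kq$, $a_k:=\rho^kk!^{-s}a^{(k)}$ and $b_k:=\rho^kk!^{-s}b^{(k)}$. Differentiating \eqref{solid} $k$ times, we get
\[
\partial_tw_k=k\frac{\rho'}{\rho}w_k+\sum_{j=0}^k\binom kj^{1-s}\left(a_j\partial_y^2w_{k-j}+b_jy\,\partial_yw_{k-j}\right).
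\]
Let $E_n:=\sum_{k\le n}\|w_k\|^2$ and $F_n:=\sum_{k\le n}\|\partial_yw_k\|^2$. We multiply by $w_k$, integrate by parts and sum over $k\le n$. Since $\rho'\le0$ and $\binom kj^{1-s}\le1$, Young's inequality for discrete convolutions yields
\[
\frac12E_n'\le-aF_n+[a]_{s,\rho}F_n+B(E_nF_n)^{1/2}\le-\frac a2F_n+\frac{B^2}{a}E_n.
\]
Now use $F_n\ge\pi^2E_n$, apply Gronwall's lemma and let $n\to\infty$.
\end{proof}

\subsection{Control of the flux at the interface}

Let $I$ be a compact interval, $1\le s<2$, $d>0$ and $\xi,\theta\in G^s(I)$. Following \cite{Hill}, we set
\begin{equation}\label{series}
S_d[\xi,\theta](x,t):=\sum_{k\ge0}\frac{1}{d^k(2k+1)!}\,\partial_t^k\left[\theta(t)(x-\xi(t))^{2k+1}\right].
\end{equation}

\begin{lem}\label{cauchy}
The function $U:=S_d[\xi,\theta]$ is smooth in $\mathbb R\times I$ and has the following properties.
\begin{enumerate}
\item[(i)] $U_t=dU_{xx}$, $U(\xi(t),t)=0$ and $U_x(\xi(t),t)=\theta(t)$.
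\item[(ii)] If $A\ge1$ and $|x|+|\xi|_{s,\rho}(t)\le A$, then, with $C=C(A,d,s)$,
\begin{equation}\label{Ubound}
|\partial_x^i\partial_t^jU(x,t)|\le C\,i!\,j!^s(4/\rho)^j\exp\left(C\rho^{-1/(2-s)}\right)|\theta|_{s,\rho}(t)\qquad\forall i,j\ge0.
\end{equation}
\item[(iii)] Let $J\subset I$ be an open interval and let $\tilde\xi\in C^0(J)$ be everywhere different from $\xi$. Assume that $w$ solves $w_t=dw_{xx}$ between the graphs of $\xi$ and $\tilde\xi$, is smooth up to the graph of $\xi$, and has there the same Cauchy data as $U$. Then $w=U$ between the two graphs.
\end{enumerate}
\end{lem}

\begin{proof}
Apply $\partial_x^i\partial_t^j$ to the $k$-th term of \eqref{series}. The result is zero if $i>2k+1$. Otherwise, by \eqref{algebra}, its modulus is at most
\[
\frac{(k+j)!^sA^{2k+1}}{d^k\rho^{k+j}(2k+1-i)!}\,|\theta|_{s,\rho}\le C\,i!\,j!^s(4/\rho)^j\,\frac{(C/\rho)^k}{k!^{2-s}}\,|\theta|_{s,\rho}.
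\]
We have used $(k+j)!\le2^{k+j}k!j!$ and $k!^2\le(2k+1)!\le2^{2k+1}i!(2k+1-i)!$. For $z,\beta>0$ we have $z^k/k!^\beta\le2^{-k}\exp(\beta(2z)^{1/\beta})$. Summing in $k$, we obtain smoothness and (ii).

Termwise differentiation gives $U_t=dU_{xx}$. The $k$-th term is divisible by $(x-\xi(t))^{k+1}$, so only $k=0$ contributes to the Cauchy data. This proves (i).

In (iii), extend $w-U$ by zero across the graph of $\xi$. The extension solves the heat equation in the sense of distributions. It is therefore analytic in $x$, and so it vanishes.
\end{proof}

\begin{prop}\label{liquid}
Let $1\le s<2$ and $\ell,\theta,\theta_0\in G^s([t_0,T])$, with $\ell_l<\ell\le L$. There exist $u,h_l\in C^\infty([0,L]\times[t_0,T])$, with $h_l$ supported in $\omega_l\times[t_0,T]$, such that
\[
u_t-d_lu_{xx}=h_l,\qquad u(0,t)=u(\ell(t),t)=0,\qquad u_x(\ell(t),t)=\theta(t).
\]
In addition:
\begin{enumerate}
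\item[(i)] Assume that, for $t$ in an open interval $J$, there is a smooth solution to $w_t=d_lw_{xx}$ in $0\le x\le\ell(t)$ that vanishes at both ends and satisfies $w_x(0,t)=\theta_0(t)$ and $w_x(\ell(t),t)=\theta(t)$. Then $u=w$ there, and $h_l=0$ for $t\in J$.
\item[(ii)] If $\theta$ and $\theta_0$ are flat at $T$, then $u(\cdot,T)=0$.
\item[(iii)] If $|\ell|_{s,\rho}\le A$ on $[t_0,T]$, then
\[
\|h_l\|_\infty\le C\exp\left(C\rho^{-1/(2-s)}\right)\sup_{[t_0,T]}\left(|\theta|_{s,\rho}+|\theta_0|_{s,\rho}\right),\qquad C=C(A,s,d_l,L,\omega_l).
\]
\end{enumerate}
\end{prop}

\begin{proof}
Fix a compact interval in $\omega_l$ and a smooth function $\chi=\chi(x)$ that equals $0$ to its left and $1$ to its right. Put $U:=S_{d_l}[\ell,\theta]$, $W:=S_{d_l}[0,\theta_0]$ and
\[
u:=\chi U+(1-\chi)W,\qquad h_l:=-d_l\left(2\chi'(U-W)_x+\chi''(U-W)\right).
\]
The equation and the boundary conditions follow from Lemma~\ref{cauchy}(i). In the situation of (i), Lemma~\ref{cauchy}(iii) gives $U=w=W$. In that of (ii), every term of both series vanishes at $t=T$. Finally, (iii) follows from \eqref{Ubound}.
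\end{proof}

\section{Controllability of the Stefan problem with one control}\label{sec:main}

We now prove Theorem~\ref{main}. Fix $\gamma>1$, $T_0\ge T$ and a bound $N$ for the data. Choose $\eps\in(0,1/2)$ with $(1+\eps)/(1-2\eps)\le\gamma$, and put
\[
s:=1+\eps,\qquad s_1:=1+2\eps<2,\qquad\alpha:=1/\eps,\qquad\sigma_*:=t_*/T\in\{1/2,1\}.
\]
In this section, $c$ and $C$ denote positive constants that depend only on the quantities listed in Theorem~\ref{main}. In particular, they are independent of $T\le T_0$.

\subsection{Choice of the interface}

With a Gevrey partition of unity, we construct $\Gamma\in G^s([0,1])$ such that
\[
\left\{
\begin{array}{l}
\Gamma=L-\ell_0\ \mbox{ on }[0,1/4],\qquad 0<\Gamma(\sigma)<L-\ell_l\ \mbox{ for }\sigma\ne\sigma_*,\\[3pt]
\Gamma(\sigma)=\exp(-|\sigma-\sigma_*|^{-\alpha})\ \mbox{ near }\sigma_*,\\[3pt]
\Gamma=L-\ell_T\ \mbox{ near }\sigma=1,\ \mbox{ if }\ell_T<L.
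\end{array}
\right.
\]
By Proposition~\ref{local}, we can fix $\kappa\in(0,1/12)$ such that $3\kappa T_0\le\tau_0$ and
\[
|\widehat\ell-\ell_0|\le\tfrac12\min\{\ell_0-\ell_l,L-\ell_0\}\quad\mbox{on }[0,3\kappa T_0].
\]
Take $\eta\in G^s([0,1])$ with $0\le\eta\le1$, $\eta=1$ on $[0,2\kappa]$ and $\eta=0$ on $[3\kappa,1]$. We set $t_0:=\kappa T$ and
\[
g(t):=\Gamma(t/T)-\eta(t/T)\big(\widehat\ell(t)-\ell_0\big),\qquad\ell:=L-g,\qquad\theta_0(t):=\eta(t/T)\,\widehat u_x(0,t).
\]
Then $\ell=\widehat\ell$ on $[0,2t_0]$, $\ell(t_*)=L$, $\ell(T)=\ell_T$ and $\ell_l<\ell(t)<L$ for $t\ne t_*$. Proposition~\ref{local}, Cauchy's inequalities and \eqref{algebra} give
\begin{equation}\label{gbound}
|g|_{s,cT}\le C\quad\mbox{and}\quad|\theta_0|_{s,cT}\le C/T\qquad\mbox{on }[t_0,T].
\end{equation}

Let $q$ be the solution to \eqref{solid} on $[0,t_*)$ associated with this $g$ and with $q_0$. It is smooth for $t>0$ and coincides with the uncontrolled solution on $[0,2t_0]$. We define
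\[
m(t):=\int_0^1yq(y,t)\,dy\ \mbox{ for }t<t_*,\qquad m(t):=0\ \mbox{ for }t_*\le t\le T.
\]

\subsection{Regularity at the contact time}

The next result is the main step of the proof.

\begin{prop}\label{contact}
The function $m$ belongs to $G^{s_1}([t_0,T])$, and
\begin{equation}\label{mbound}
|m|_{s_1,\,cT^{1+\eps}}\le e^{C/T}\qquad\mbox{on }[t_0,T].
\end{equation}
Moreover, for fixed $T$ and every $M>0$, we have $\|q(t)\|_{H^2}=O(g(t)^M)$ as $t\uparrow t_*$.
\end{prop}

\begin{proof}
For $t\in[t_0,t_*)$, write $r:=\sigma_*-t/T\in(0,1)$. Note that $g\le C_jr^j$ for every $j>0$.

\smallskip\noindent{\it Step 1: choice of the radius.}
We claim that, for a small $c_0>0$,
\begin{equation}\label{relative}
|g|_{s,\rho_0(t)}(t)\le Cg(t),\qquad\mbox{where }\rho_0(t):=c_0Tr^{1+\alpha}.
\end{equation}
If $r$ is small, then $g(t)=\exp(-r^{-\alpha})$ and $r^{1+\alpha}\le r/2$. On the complex disc $|z-r|\le r^{1+\alpha}$, we have $|z^{-\alpha}-r^{-\alpha}|\le\alpha2^{1+\alpha}$, and hence $|\exp(-z^{-\alpha})|\le Cg(t)$. Cauchy's inequalities give
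\[
|g^{(k)}(t)|\le Cg(t)\,k!\,(Tr^{1+\alpha})^{-k},
\]
which proves \eqref{relative} for such $r$. For the remaining values of $r$ we have $g\ge c$, and \eqref{relative} follows from \eqref{gbound}.

Now put $\rho:=c_1\rho_0$, with $c_1\le1/2$ so small that $[g]_{s,\rho}\le g/10$ and $\rho(t_0)\le\eps_0t_0/2$. By \eqref{algebra}, we have $|1/g|_{s,\rho}\le10/(9g)$. Therefore
\[
[a]_{s,\rho}\le\Big(\frac{100}{81}-1\Big)a\le\frac a4,\qquad
B:=|b|_{s,\rho}\le\frac{C}{\rho_0},\qquad
\frac{B^2}{a}\le\frac{Cg^2}{T^2r^{2+2\alpha}}\le\frac C{T^2}.
\]
Proposition~\ref{local} gives $\|\partial_t^kq(t_0)\|\le Ck!(\eps_0t_0)^{-k}$, so that $E(t_0)\le C$. We deduce from Lemma~\ref{gevrey} that
\begin{equation}\label{qk}
\|\partial_t^kq(t)\|\le e^{C/T}k!^s\rho(t)^{-k}e^{-\mathcal A(t)},\qquad\mathcal A(t):=\frac{\pi^2}2\int_{t_0}^ta.
\end{equation}

\smallskip\noindent{\it Step 2: the dissipation absorbs the factor $\rho^{-k}$.}
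Let $\beta:=(1+\alpha)/\eps$ and $Z:=Tr^{-\beta}$. Since $a\ge cr^{-\beta-1}$ and $r\ge1/4$ at $t=t_0$, we have $\mathcal A(t)\ge c_2Z-C$ for some $c_2>0$. On the other hand,
\[
\rho^{-k}=(CT^{-1-\eps})^kZ^{\eps k}\qquad\mbox{and}\qquad
Z^{\eps k}e^{-c_2Z/2}=\left(Z^ke^{-c_2Z/(2\eps)}\right)^\eps\le C^kk!^\eps.
\]
Thus \eqref{qk} implies
\[
\|\partial_t^kq(t)\|\le e^{C/T}\,k!^{s_1}\,(CT^{-1-\eps})^k\,e^{-c_2Z/2}\qquad\forall k\ge0,\quad\forall t\in[t_0,t_*).
\]
As $Z\to\infty$ when $t\uparrow t_*$, the function $m$ and all its derivatives tend to zero. Its extension by zero is therefore smooth, and \eqref{mbound} holds.

\smallskip\noindent{\it Step 3: decay in $H^2$.}
Fix $T$. As $t\uparrow t_*$, we have $|(\log g)'|/a=|gg'|/d_r\to0$. Hence $e^{-\mathcal A}=O(g^M)$ for every $M$. Since $\rho^{-1}=O(g^{-1})$, \eqref{qk} shows that $\|q_t\|=O(g^M)$ for every $M$. Finally, \eqref{solid} and the inequality $\|q_y\|\le\|q_{yy}\|$ give
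\[
(1-|b|/a)\|q_{yy}\|\le\|q_t\|/a,
\]
and the last assertion follows.
\end{proof}

\subsection{Construction of the control}

Put $v(x,t):=q((L-x)/g(t),t)$ for $t<t_*$ and $v:=0$ for $t>t_*$. By Proposition~\ref{contact},
\[
\|v(\cdot,t)\|_{H^2(\ell(t),L)}\le Cg(t)^{-3/2}\|q(t)\|_{H^2}\to0\qquad\mbox{as }t\uparrow t_*.
\]
Since $v_t=d_rv_{xx}$ in $Q_r$, the function $v$ has the regularity required of a strong solution. Identity \eqref{flux} holds on all of $(0,T]$, both sides being zero for $t\ge t_*$. Hence the Stefan condition is equivalent to $u_x(\ell(t),t)=\theta(t)$, where
\[
\theta:=\frac1{d_l}\left(g'-gm'-2g'm\right).
\]

We have $\ell,\theta,\theta_0\in G^{s_1}([t_0,T])$ with $s_1<2$. Let $u$ and $h_l$ be given by Proposition~\ref{liquid}. On $(t_0,2t_0)$ we have $\ell=\widehat\ell$ and $v=\widehat v$, so that $\theta(t)=\widehat u_x(\ell(t),t)$ and $\theta_0(t)=\widehat u_x(0,t)$. By Proposition~\ref{liquid}(i), $u=\widehat u$ and $h_l=0$ on this interval. We extend $u$ by $\widehat u$ and $h_l$ by zero to $[0,t_0]$. Then $h_l$ is smooth and $(u,v,\ell)$ is a strong solution to \eqref{stefan} with $h_r\equiv0$. It is the only one, by Proposition~\ref{unique}.

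The function $\theta_0$ vanishes near $T$. If $\ell_T<L$, so do $g'$ and $m$, and hence $\theta$. If $\ell_T=L$, then $g$ is flat at $T$, and so is $\theta$. In both cases, Proposition~\ref{liquid}(ii) gives $u(\cdot,T)=0$. This proves \eqref{target}.

It remains to estimate the control. For $\rho_1:=cT^{1+\eps}$ with $c$ small, \eqref{algebra}, \eqref{gbound} and \eqref{mbound} yield
\[
|\ell|_{s_1,\rho_1}\le C,\qquad|\theta|_{s_1,\rho_1}+|\theta_0|_{s_1,\rho_1}\le e^{C/T}\qquad\mbox{on }[t_0,T].
\]
By Proposition~\ref{liquid}(iii),
\[
\|h_l\|_\infty\le\exp\left(CT^{-1}+CT^{-(1+\eps)/(1-2\eps)}\right)\le\exp(CT^{-\gamma}).
\]
The proof of Theorem~\ref{main} is complete.\Fin

\section{Additional results and comments}\label{sec:comments}

\subsection{Necessity of the contact and a lower bound for the cost}

Part (a) of the next theorem was proved for $v_0\le0$ in \cite[Theorem 4]{AFLS}, with the maximum principle. To cover data of any sign, we use the Dirichlet quotient argument of Bardos and Tartar \cite{BT}. The proof of (b) uses a Gaussian weight as in Aronson \cite{Aronson}.

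\begin{thm}\label{sharp}
Let $\ell_0\in(\ell_l,L)$, $u_0\in H_0^1(0,\ell_0)$ and $v_0\in H_0^1(\ell_0,L)$, with $v_0\not\equiv0$. There exist $c,T_1>0$ such that every strong solution to \eqref{stefan} with $h_l\in L^2(\omega_l\times(0,T))$ and $h_r\equiv0$ has the following properties.
\begin{enumerate}
\item[(a)] If there is no contact time in $[0,T]$, then $v(\cdot,T)\not\equiv0$.
\item[(b)] If there is a contact time in $[0,T]$ and $T\le T_1$, then $\|h_l\|_{L^2(\omega_l\times(0,T))}\ge e^{c/T}$.
\end{enumerate}
\end{thm}

\begin{proof}
(a) As long as $q\ne0$, put $\Lambda:=\|q_y\|^2/\|q\|^2$ and $R:=q_{yy}+\Lambda q$. Since $(R,q)=0$,
\[
\frac12\|q\|^2\Lambda'=-(q_t,R)=-a\|R\|^2-b\,(yq_y,R)\le\frac{b^2}{4a}\|q_y\|^2.
\]
Therefore
\begin{equation}\label{quotient}
\Lambda(t)\le\Lambda(0)\exp\int_0^t\frac{b^2}{2a}.
\end{equation}
Without contact, $a$ is bounded from above and below and $b\in L^2(0,T)$. So $a\Lambda$ is bounded. By \eqref{energy}, $(g\|q\|^2)'=-2a\Lambda\,g\|q\|^2$, and $q$ cannot reach zero.

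\smallskip
(b) Let $w$ be equal to $u$ in $Q_l$ and to $v$ in $Q_r$, let $w_0$ be its initial value, and put $n:=\|w_0'\|_{L^2(0,L)}>0$ and $d:=\max\{d_l,d_r\}$. Write $J_k:=(\ell_0-k\delta,\ell_0+k\delta)$, where $\delta>0$ is such that $J_3\subset(\ell_l,L)$ and $32n\delta^{1/2}\le1$. Since a contact occurs, there is a first time $t_1\le T$ with $|\ell(t_1)-\ell_0|=\delta$. We work on $[0,t_1]$ and assume that $\|h_l\|_{L^2}<\exp(\delta^2/(16dT))$.

Let us set
\[
\psi(x):=\min\{\delta,\mbox{dist}(x,J_2)\},\qquad\Phi(x,t):=-\frac{\psi(x)^2}{2d(2T-t)},\qquad Y(t):=\int_0^Le^\Phi w^2\,dx.
\]
Then $\Phi_t+\frac d2\Phi_x^2\le0$, and $\Phi\le-\delta^2/(4dT)$ outside $J_3$. We integrate by parts in each phase, using that $w$ vanishes at $0$, $\ell(t)$ and $L$. This gives
\[
Y'\le\int_0^Le^\Phi\Big(\big(\Phi_t+\tfrac d2\Phi_x^2\big)w^2+2wh_l1_{\omega_l}\Big)dx\le Y+e^{-\delta^2/(4dT)}\|h_l(\cdot,t)\|^2_{L^2(\omega_l)}.
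\]
Since $|w_0(x)|^2\le n^2|x-\ell_0|$, it follows that
\[
Y(t)\le e^T\Big(9n^2\delta^2+e^{-\delta^2/(4dT)}\big(\|w_0\|_{L^2}^2+\|h_l\|_{L^2}^2\big)\Big)\le16n^2\delta^2
\]
if $T$ is small. As $\Phi=0$ on $J_2$, we obtain $\|w(\cdot,t)\|_{L^1(J_2)}\le8n\delta^{3/2}\le\delta/4$.

Now take $\varphi\in C_c^\infty(J_2)$ with $0\le\varphi\le1$ and $\varphi=1$ on $J_1$. The Stefan condition gives
\[
\frac{d}{dt}\Big(\ell+\int_0^L\varphi w\,dx\Big)=d_l\int_0^\ell\varphi''u\,dx+d_r\int_\ell^L\varphi''v\,dx.
\]
Integrating over $(0,t_1)$, we find $\delta\le\frac\delta4(2+dT\|\varphi''\|_\infty)$. This is false for small $T$.
\end{proof}

\begin{remark}{\rm
Fix data as in Theorem~\ref{main}, with $v_0\not\equiv0$. Let $\mathcal C(T)$ be the infimum of the $L^2$ norms of the controls $h_l$ that achieve \eqref{target} with $h_r\equiv0$. Theorems~\ref{main} and~\ref{sharp} give
\[
\lim_{T\to0}\frac{\log\log\mathcal C(T)}{\log(1/T)}=1.
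\]
\Fin}
\end{remark}

\begin{remark}{\rm
The question in \cite{AFLS} also mentions the case $\ell(T)=0$. The proof of (a) does not use that $\ell(T)>0$. Thus, for $\ell\in H^1(0,T)$, a collapse of the controlled phase alone cannot bring a nonzero $v_0$ to zero. If instead $h_l\equiv0$ and the control acts in the solid, we apply Theorem~\ref{main} to $(-v(L-x,t),-u(L-x,t),L-\ell(t))$, with $d_l$ and $d_r$ exchanged. This gives null controllability for any $\ell_0\in(0,\ell_r)$ and $\ell_T\in[0,\ell_r)$.\Fin}
\end{remark}

\subsection{Exact controllability to trajectories without contact}

By a \emph{trajectory} we mean a strong solution $(\bar u,\bar v,\bar\ell)$ to \eqref{stefan} with zero controls, issued from its own $H_0^1$ data, such that $\bar\ell$ takes values in a compact subset of $(\ell_l,\ell_r)$. An example is $(0,0,\ell_T)$ with $\ell_T\in(\ell_l,\ell_r)$. By Propositions~\ref{local} and~\ref{unique}, the interface of a trajectory and the slopes of its temperatures at $0$, $\bar\ell(t)$ and $L$ are analytic for $t>0$. We consider the requirement
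\begin{equation}\label{reach}
\ell([0,T])\subset(\ell_l,\ell_r),\qquad\ell(T)=\bar\ell(T),\qquad u(\cdot,T)=\bar u(\cdot,T),\qquad v(\cdot,T)=\bar v(\cdot,T).
\end{equation}

\begin{thm}\label{traj}
Let $\ell_0\in(\ell_l,\ell_r)$, $u_0\in H_0^1(0,\ell_0)$ and $v_0\in H_0^1(\ell_0,L)$.
\begin{enumerate}
\item[(a)] For any $T>0$ and any trajectory on $[0,T]$, there exist smooth controls $h_l$ and $h_r$ such that \eqref{reach} holds.
\item[(b)] Let $(\bar u,\bar v,\bar\ell)$ be a trajectory on $[0,\infty)$. Assume that $v_0$ and $\bar v(\cdot,0)$ are nonpositive and that neither vanishes identically. Then, for every sufficiently large $T$, there exists a smooth control $h_l$ such that \eqref{reach} holds with $h_r\equiv0$.
\end{enumerate}
\end{thm}

Part (a) combines the two-input parametrization of \cite{RWW,EWWFD} with Proposition~\ref{local}. In (b), a waiting time is necessary in general, since $\|v(\cdot,t)\|_{L^2}$ is nonincreasing when $h_r\equiv0$. The proof of (b) requires the long time behaviour of the solid.

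\begin{lem}\label{asymptotics}
Let $g\in H^1_{\rm loc}([0,\infty))$ take values in a compact subset of $(0,L)$. Assume that $g'\in L^1\cap L^2(0,\infty)$ and $g-g_\infty\in L^1(0,\infty)$ for a constant $g_\infty$, and put $\mu:=\pi^2d_r/g_\infty^2$. Let $q$ solve \eqref{solid}, with $q_0\in V\setminus\{0\}$ and $q_0\le0$. Then $\|q(t)\|_V=O(e^{-\mu t})$ and
\[
e^{\mu t}q(t)\to-K\sin(\pi y)\ \mbox{ in }H,\qquad\mbox{with}\quad K>0,\quad\Big|\log K-\int_0^\infty(\mu-\pi^2a)\Big|\le C.
\]
The constant $C$ depends only on $q_0$ and on an upper bound for $\int_0^\infty(|b|+b^2/a)$.
\end{lem}

\begin{proof}
Put $z:=q\exp(\pi^2\int_0^ta)$ and $z_1:=-2\int_0^1z\sin(\pi y)\,dy$. We have $z\le0$. By \eqref{quotient} and the argument that follows it, $z(t)\ne0$ and $\|z_y\|\le C\|z\|$. The set $\{f\in V:f\le0,\ \|f\|=1,\ \|f_y\|\le C\}$ is compact in $H$, so that $z_1\ge c\|z\|$. From $z_t=a(z_{yy}+\pi^2z)+byz_y$ we get
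\[
|z_1'|\le2|b|\,\|z_y\|\le C|b|\,z_1.
\]
Hence $z_1$ has a positive limit $z_1(\infty)$, with $|\log z_1(\infty)|\le C$.

Next, let $z^\perp:=z+z_1\sin(\pi y)$. By \eqref{energy},
\[
(g\|z\|^2)'=-2ag\left(\|z_y\|^2-\pi^2\|z\|^2\right)\le-6\pi^2ag\|z^\perp\|^2.
\]
Thus $\|z\|$ converges, and $\|z^\perp\|^2=\|z\|^2-z_1^2/2$ is both convergent and integrable. So $z^\perp\to0$, and the result follows with $K=z_1(\infty)\exp\int_0^\infty(\mu-\pi^2a)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{traj}]
Fix $s\in(1,2)$. Let $t_0>0$ be such that $3t_0<\min\{1,\tau_0\}$ and $\widehat\ell([0,3t_0])\subset(\ell_l,\ell_r)$. In case (a), we also require $3t_0<T$. Let $\eta$ be a $G^s$ cut-off with $0\le\eta\le1$, $\eta=1$ on $[0,2t_0]$ and $\eta=0$ on $[3t_0,\infty)$. In both cases we take
\[
\theta_0:=\eta\,\widehat u_x(0,\cdot)+(1-\eta)\,\bar u_x(0,\cdot).
\]

(a) Put $\ell:=\eta\widehat\ell+(1-\eta)\bar\ell$. Interpolate in the same way between the slopes of $\widehat v$ and $\bar v$ at $x=L$, and between their slopes at the respective interfaces. The mirror image of Proposition~\ref{liquid} then provides $v$ and $h_r$. Next, Proposition~\ref{liquid} with
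\begin{equation}\label{theta}
\theta(t):=\frac1{d_l}\left(d_rv_x(\ell(t),t)-\ell'(t)\right)
\end{equation}
provides $u$ and $h_l$, and the Stefan condition holds. By part (i) of that proposition, the state equals $(\widehat u,\widehat v,\widehat\ell)$ on $(t_0,2t_0)$ and $(\bar u,\bar v,\bar\ell)$ on $(3t_0,T]$, and the controls vanish on these intervals. We extend the state by the uncontrolled solution to $[0,t_0]$.

\smallskip
(b) We first move the interface so that the solid temperature has the same asymptotic amplitude as the target. Then we remove the remaining error.

\smallskip\noindent{\it Step 1: the target.}
The $L^2$ energy identities and Poincar\'e's inequality show that $\int_t^\infty(\|\bar p\|_V^2+\|\bar q\|_V^2)$ decays exponentially. Let $\bar\tau_0$ and $\bar\eps_0$ be given by Proposition~\ref{local} for $N=1$ and $\mathcal K=[\ell_l,\ell_r]$, and put $\varrho:=\bar\eps_0\bar\tau_0/6$. For large $t$, there exists $t'\in[t-\bar\tau_0,t-\bar\tau_0/2]$ with $\|\bar p(t')\|_V+\|\bar q(t')\|_V\le Ce^{-ct}\le1$. Proposition~\ref{local}, applied from time $t'$, shows that the trajectory is holomorphic in $|z-t|<3\varrho$, with
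\begin{equation}\label{disc}
|\bar\ell(z)-\bar\ell(t')|\le Ce^{-ct},\qquad\|\bar q(z)\|_{H^2}\le C\|\bar q(t')\|_V.
\end{equation}
In particular, $\bar\ell'$ decays exponentially and $\bar\ell(t)\to\ell_\infty\in(\ell_l,\ell_r)$. Lemma~\ref{asymptotics} applies with $g_\infty:=L-\ell_\infty$. It gives an amplitude $\bar K>0$, and it shows that the last right hand side in \eqref{disc} is $O(e^{-\mu t})$.

\smallskip\noindent{\it Step 2: matching the amplitude.}
Fix $\delta\in(0,g_\infty/2)$ such that $I_\delta:=[\ell_\infty-\delta,\ell_\infty+\delta]\subset(\ell_l,\ell_r)$. Let $\zeta$ be a nondecreasing $G^s$ function, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For $P>0$ and $|\beta|\le\delta$, set
\[
g_\beta(t):=\eta(t)\big(L-\widehat\ell(t)\big)+(1-\eta(t))\,g_\infty+\beta\,\zeta(t-1)\,\zeta(P+3-t).
\]
The interface $L-g_\beta$ stays in $(\ell_l,\ell_r)$. Let $q_\beta$ be the corresponding solution to \eqref{solid} with initial value $q_0$, let $v_\beta$ be the associated temperature and let $K_\beta$ be its amplitude. The integral $\int_0^\infty(|b|+b^2/a)$ is bounded independently of $P$ and $\beta$. Hence, uniformly in these parameters,
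\[
\log K_\beta=\pi^2d_rP\left(g_\infty^{-2}-(g_\infty+\beta)^{-2}\right)+O(1).
\]
We fix $P$ so large that $K_{-\delta}<\bar K<K_\delta$. Since $g_\beta=g_\infty$ for $t\ge P+3$, we have
\[
K_\beta=-2e^{\mu(P+3)}\int_0^1q_\beta(y,P+3)\sin(\pi y)\,dy,
\]
which is continuous in $\beta$. So we can fix $\beta$ with $K_\beta=\bar K$.

\smallskip\noindent{\it Step 3: matching the solid exactly.}
Put $f:=\partial_xv_\beta(L,\cdot)$, $\bar f:=\bar v_x(L,\cdot)$ and $f_\infty(z):=\pi\bar Kg_\infty^{-1}e^{-\mu z}$. We claim that, as $T\to\infty$,
\[
e^{\mu T}f(T+z)\to f_\infty(z)\quad\mbox{and}\quad e^{\mu T}\bar f(T+z)\to f_\infty(z)\qquad\mbox{uniformly for }|z|\le2\varrho.
\]
For $f$, this follows from the Fourier expansion of $v_\beta$ for $t>P+3$. For $\bar f$, Step 1 shows that $e^{\mu T}\bar q(T+z)$ is bounded in $H^2$ for $|z|<3\varrho$. For real $z$ it converges in $H$, hence in $C^1([0,1])$. Since $\bar f=-\bar q_y(0,\cdot)/(L-\bar\ell)$, Vitali's theorem proves the claim.

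Take $\tilde\eta\in G^s([-\varrho,0])$, equal to $1$ near $-\varrho$ and to $0$ near $0$. On $[T-\varrho,T]$, we set
\[
f_T(t):=\tilde\eta(t-T)f(t)+(1-\tilde\eta(t-T))\bar f(t),\qquad\tilde v:=S_{d_r}[L,f_T].
\]
By Cauchy's inequalities and \eqref{algebra}, $|e^{\mu T}f_T(T+\cdot)-f_\infty|_{s,\rho}\to0$ uniformly on $[-\varrho,0]$, for a fixed small $\rho$. As \eqref{series} is linear in $\theta$, estimate \eqref{Ubound} gives
\[
e^{\mu T}\tilde v(x,T+t)\to-\bar Ke^{-\mu t}\sin\frac{\pi(L-x)}{g_\infty}\qquad\mbox{in }C^1([0,L]\times[-\varrho,0]).
\]
The limit vanishes at $x=\ell_\infty$, and its $x$-derivative does not vanish on $I_\delta$. Hence, for large $T$ and each $t\in[T-\varrho,T]$, the function $\tilde v(\cdot,t)$ has exactly one zero $\tilde\ell(t)$ in $I_\delta$, and this zero is simple.

By Lemma~\ref{cauchy}(iii), we have $(\tilde v,\tilde\ell)=(v_\beta,\ell_\infty)$ for $t$ near $T-\varrho$, and $(\tilde v,\tilde\ell)=(\bar v,\bar\ell)$ for $t$ near $T$. By \eqref{Ubound}, $\tilde v$ is Gevrey of order $s$ in $(x,t)$. A curve of simple zeros of such a function is Gevrey of order $s$, by the implicit function theorem in \cite{Komatsu}. Thus $\tilde\ell$ and $\tilde v_x(\tilde\ell(\cdot),\cdot)$ belong to $G^s([T-\varrho,T])$.

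\smallskip\noindent{\it Step 4: the control.}
Define $(v,\ell):=(v_\beta,L-g_\beta)$ on $[0,T-\varrho]$ and $(v,\ell):=(\tilde v,\tilde\ell)$ on $[T-\varrho,T]$. Then $v$ solves the homogeneous heat equation in $Q_r$ and vanishes at both ends. The flux of $v_\beta$ at its interface belongs to $G^s([t_0,T])$, by \eqref{flux} and Lemma~\ref{gevrey} with a small constant $\rho$; here $E(t_0)<\infty$ by Proposition~\ref{local}. Together with Step 3, this shows that $\ell$ and the function $\theta$ in \eqref{theta} belong to $G^s([t_0,T])$.

Proposition~\ref{liquid} now gives $u$ and $h_l$. As in (a), we have $u=\widehat u$ and $h_l=0$ on $(t_0,2t_0)$, and $u=\bar u$ near $T$. After extension to $[0,t_0]$, we obtain \eqref{reach}.
\end{proof}

\subsection{Boundary controls and open questions}

The construction in Section~\ref{sec:main} also works with one scalar boundary control. Take $h_l=h_r=0$ and replace the condition at $x=0$ by $u(0,t)=k(t)$. For $t\ge t_0$, it suffices to put $u:=S_{d_l}[\ell,\theta]$ and $k:=u(0,\cdot)$, with $k:=0$ before $t_0$. Since $\ell_l>0$ is now arbitrary, we obtain a strong solution satisfying \eqref{target} for any $\ell_0\in(0,L)$ and $\ell_T\in(0,L]$. The control $k$ is smooth and satisfies the bound \eqref{cost}.

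We do not know whether \eqref{cost} holds with $\gamma=1$, as it does for the heat equation on a fixed interval. Our proof also relies on the fact that the series \eqref{series} converges for all $x$. The corresponding lateral Cauchy problem for a semilinear or quasilinear liquid phase need not be globally solvable, and we leave the analogue of Theorem~\ref{main} open in those cases.

\end{document}
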